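# Slash Patterns Without Training: The Role of the Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2026) trace the slash patterns of pretrained language models to two ingredients: Rotary Position Embedding (RoPE), and token embeddings on a cone, which make queries and keys almost rank-one. Do these ingredients produce slashes without any training? We answer this for a head with Gaussian weights and the standard RoPE frequencies of base $b$, on contexts of length $N\le b$. For head dimension $d\gg\log b$, we determine the polynomial order of the ranked long-range slash scores. When the logits are large, the top score is $N^{-(1-r)/(1+r)+o(1)}$, where $r$ is an explicit measure of how close the queries and keys are to rank one. For $d\ge N^{\varepsilon}$ we find the exact threshold for a slash of constant strength: the logit variance must exceed $2\log b$, and the queries and keys must be rank-one up to a fraction $O(1/\log N)$ of their energy. Such slashes sit at lags of order $N$. Thus long-range slashes can appear with no learning, whereas local slashes of constant strength cannot.

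## 1 Introduction

An attention head has a *slash* at lag $\Delta$ if, on average over prompts, it gives substantial weight to the token $\Delta$ places back. Cheng et al. (2026) find many such slash-dominant heads (SDHs) in open models. Some are local, with $\Delta\le4$. Others are long-range, with $500\le\Delta\le5000$ in a context of 6000 tokens. Both kinds survive on random prompts and have almost rank-one queries and keys. The authors conclude that SDHs are an effect of the architecture, and they analyze how gradient descent produces one at $\Delta=1$.

All of this evidence concerns trained weights. To call a pattern architectural, one should also know the answer to the following question.

> *Given only a cone of embeddings and RoPE, which slashes does an untrained head already have?*

Averaged over Gaussian weights, RoPE leaves the law of each logit unchanged, which suggests that there are none. The slash score, however, fixes the weights and averages over prompts. The cone axis is shared by all prompts, so its contribution survives that average. We obtain three results.

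(i) **(Strength and number.)** We compute the exponents of the ranked long-range slash scores (Theorem 4.1). The result holds for every base and needs only $d/\log b\to\infty$.

(ii) **(Threshold.)** For wider heads, we characterize when the largest score stays bounded away from zero (Theorem 4.3).

(iii) **(Other frequencies.)** We prove a finite-$N$ upper bound for arbitrary frequencies and keys (Theorem 5.1). The standard frequencies attain its exponent.

> **Takeaway.** The cone axis and the geometric frequencies write a fixed sample of $1/f$ noise along the lag axis. Softmax turns its peaks into slashes, and the token-dependent parts of the queries and keys blur them.

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the model. Sections 4 and 5 state the results, and Section 6 discusses their scope. The proofs are in Appendices A–D.

## 2 Related Works

**RoPE and slash patterns.** RoPE is due to Su et al. (2024). Barbero et al. (2025) construct heads that attend to a fixed offset. We take the slash score and the cone model from Cheng et al. (2026). Du et al. (2026) connect slash-dominance with the periodicity of RoPE. Wu, Du and Peng (2026) use a Gaussian approximation for the logit at one random lag. Slash scores depend on the joint extremes over all lags, which such an approximation does not determine.

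**Attention at initialization.** Giorlandino and Goldt (2025) relate a row of an untrained head to Derrida's (1981) random energy model and identify a localization transition. Theirs is the closest work on attention. Their logits carry no rotation, and a localized row need not select the same lag for different prompts. Bruno et al. (2026) find limit laws for one row in fixed dimension, including a version with RoPE. Chowdhury (2026) argues from rotation invariance that RoPE is irrelevant at initialization. Our results show that it matters once the weights are held fixed and the embeddings lie on a cone.

**Log-correlated fields.** The freezing of Gibbs measures for logarithmic correlations is classical (Derrida and Spohn, 1988; Carpentier and Le Doussal, 2001; Arguin and Zindy, 2014). Theorem 4.3 uses results of Ding, Roy and Zeitouni (2017). That theory does not give Theorem 4.1, for two reasons. With few frequencies, the correlation can return at distant lags. Also, a slash score is an average of Gibbs weights, and it can be dominated by polynomially rare prompts.

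Several of our tools are borrowed:

- Planting follows Achlioptas and Coja-Oghlan (2008).
- The convexity argument for lower tails is due to Talagrand (2003).
- The scale-by-scale count is in the spirit of Erdős (1940).
- The exponent $(1-r)/(1+r)$ is familiar from Gaussian hypercontractivity (Nelson, 1973; see Chatterjee, 2014, for its use on maximizers).

## 3 Preliminaries

**RoPE.** Split $\mathbb R^d$ into $d/2$ planes, and let $\theta_\ell=b^{-2\ell/d}$. Let $R_x$ rotate plane $\ell$ by the angle $-x\theta_\ell$. In a prompt $P=(w_1,\dots,w_N)$, the logit from position $i$ to position $j\le i$ is
$$\sigma d^{-1/2}\langle q(w_i),R_{i-j}k(w_j)\rangle .$$
The attention scores $S_{i,j}(P)$ are the row-wise softmax of these logits.

**Definition 3.1** (Cheng et al., 2026). The *average slash score* under a prompt distribution $\mathcal D$ is
$$s^{\mathcal D}_\Delta=\mathbb E_{P\sim\mathcal D}\Big[\frac1{N-\Delta}\sum_{i=\Delta+1}^NS_{i,i-\Delta}(P)\Big].$$
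The head is *$(\kappa,\Delta)$-slash-dominant* if $s^{\mathcal D}_\Delta\ge\kappa$.

We call the lags in $\mathcal L=[N/12,5N/6]\cap\mathbb N$ *long-range*. For $N=6000$ this is the window used by Cheng et al.

**Untrained head.** Embed token $w$ as $\sqrt\rho\,\mathbf c+\sqrt{1-\rho}\,\mathbf e_w$, where the cone axis $\mathbf c$ and the vectors $\mathbf e_w$ are orthonormal. If $W_Q$ and $W_K$ have independent standard Gaussian entries, then
$$q(w)=\sqrt{\rho_Q}\,\bar q+\sqrt{1-\rho_Q}\,q'_w,\qquad k(w)=\sqrt{\rho_K}\,\bar k+\sqrt{1-\rho_K}\,k'_w. \tag{1}$$
Here $\rho_Q=\rho_K=\rho$, and all vectors on the right are independent $\mathcal N(0,I_d)$. We allow $\rho_Q\ne\rho_K$, which covers Gaussian bias terms. Each logit has variance $\sigma^2$.

In high dimension, $\rho_Q$ and $\rho_K$ are the fractions of energy in the top singular directions of the queries and keys. These are the statistics $r_1(Q)$ and $r_1(K)$ measured by Cheng et al.

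**Large vocabulary.** Let $\mathcal F$ be the $\sigma$-field generated by $(\bar q,\bar k)$. Form one query $q$ and keys $k_0,k_1,\dots$ as in (1), using fresh vectors $q',k'_0,k'_1,\dots$. Put
$$X_x=\sigma d^{-1/2}\langle q,R_xk_x\rangle,\qquad s_\Delta=\frac1{N-\Delta}\sum_{i=\Delta+1}^N\mathbb E\Big[\frac{e^{X_\Delta}}{\sum_{0\le x<i}e^{X_x}}\,\Big|\,\mathcal F\Big]. \tag{2}$$

**Lemma 3.2.** *Let $\pi$ be the probability that the $2N$ tokens of two independent prompts from $\mathcal D$ are not all distinct. Then $\mathbb E(s^{\mathcal D}_\Delta-s_\Delta)^2\le\pi$.*

*Proof.* Let $f(P)\in[0,1]$ be the bracket in Definition 3.1. The left side equals $\mathbb E[(f(P)-s_\Delta)(f(P')-s_\Delta)]$. If all tokens are distinct, the two factors are independent and centered given $\mathcal F$. Otherwise their product is at most 1. ∎

For uniform tokens from a vocabulary of size $V$, we have $\pi\le2N^2/V$. If $V\ge N^{2A+4}$, then with probability tending to one all scores are within $N^{-A}$ of (2). We therefore state the results for $s_\Delta$. They transfer to polynomially large vocabularies, and to any prompt distribution with sufficiently rare collisions.

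**Assumption 3.3.** The constants $\alpha\in(0,1]$ and $\tau>0$ are fixed, $N\to\infty$, and
$$N=b^\alpha,\qquad \sigma^2=2\tau^2\log b,\qquad d/\log b\to\infty.$$

## 4 Theoretical Study of Untrained Heads

### 4.1 Strength and Number of Long-Range Slashes

Define
$$v=\rho_K+\frac{1-\rho_K}{\alpha},\qquad \beta=\tau\sqrt v,\qquad r=\sqrt{\frac{\rho_Q\rho_K}{v}}.$$
The number $\beta$ is an effective inverse temperature. The number $r^2$ is the share of the logit's variation across lags that is common to all prompts. Put $t_0=\min(\beta,1)$ and $z_0=(t_0+1/t_0)/2$, and let
$$\mathcal E(a)=\max_{0\le u\le\beta}\big\{2u(z_0-ra)-u^2(1-r^2)\big\}. \tag{3}$$
Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the scores $s_\Delta$, $\Delta\in\mathcal L$, in decreasing order.

**Theorem 4.1 (Slash spectrum).** *Suppose Assumption 3.3 holds, and fix $\rho_Q,\rho_K\in[0,1]$. For every $a\in(0,1]$, with $j=\lceil N^{1-a^2}\rceil$,*
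$$\frac{\log s_{(j)}}{\log N}\longrightarrow-\mathcal E(a)\qquad\text{in probability}.$$

Taking $a=1$ and maximizing the quadratic in (3) gives three phases.

**Corollary 4.2 (Strongest slash).** *In probability, $s_{(1)}=N^{-\mathcal E(1)+o(1)}$, where*
$$\mathcal E(1)=\begin{cases}(1-\beta r)^2,&\beta\le\big(r+\sqrt{1-r^2}\big)^{-1},\\[3pt] \dfrac{\big(\frac12(\beta+\beta^{-1})-r\big)^2}{1-r^2},&\big(r+\sqrt{1-r^2}\big)^{-1}<\beta<1,\\[8pt] \dfrac{1-r}{1+r},&\beta\ge1.\end{cases}$$

In the first phase, the strongest lag collects a small weight from many prompts. In the other two, its score comes from rare prompts on which its weight is $N^{-o(1)}$. Once $\beta\ge1$, larger logits no longer improve the exponent. Without a cone, $r=0$ and the exponent is 1, as for uniform attention.

> **Takeaway 1.** Whenever $\rho_Q\rho_K>0$, an untrained head has long-range slashes that exceed uniform attention by a power of $N$.

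### 4.2 Threshold for Slash-Dominance

We now let $\rho_Q$ and $\rho_K$ depend on $N$, and write $\delta=(1-\rho_Q)+(1-\rho_K)$.

**Theorem 4.3 (Threshold).** *Suppose Assumption 3.3 holds and $d\ge N^\varepsilon$ for a fixed $\varepsilon>0$.*

*(a) Suppose $\tau>1$ and $\delta\log N$ is bounded. For every $\eta>0$ there is $\kappa>0$ such that, for large $N$, with probability at least $1-\eta$ some $\Delta\in\mathcal L$ has $s_\Delta\ge\kappa$.*

*(b) If $\tau\le1$, or if $\delta\log N\to\infty$, then $\max_{0\le\Delta<N}s_\Delta\to0$ in probability.*

*(c) In all cases, if $D_N=o(N)$, then $\max_{\Delta\le D_N}s_\Delta\to0$ in probability.*

> **Takeaway 2.** For untrained heads, almost rank-one queries and keys are necessary for slash-dominance, and "almost" means within $O(1/\log N)$. The critical logit variance $2\log b$ depends on the base and not on the context length.

## 5 Extension to Arbitrary Frequencies

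Could other frequencies, or specially chosen keys, produce stronger slashes?

**Theorem 5.1.** *In (2), allow any $N\ge2$, any $d$ and $\sigma$, and any frequencies. Let the keys be i.i.d. from any fixed law, independently of the query. Let the query be as in (1), and put $r_Q=\sqrt{\rho_Q}>0$. Then*
$$\mathbb E\max_{\Delta\in\mathcal L}s_\Delta\le(18+6\log N)\,N^{-(1-r_Q)/(1+r_Q)}.$$

By Corollary 4.2, standard RoPE attains this exponent when $\rho_K=1$ and $\tau\ge1$.

## 6 Discussion

**A baseline for long-range slashes.** An untrained head can have almost rank-one queries and keys, show long-range slashes, and keep them when the prompt distribution changes (Lemma 3.2). These three observations alone therefore do not show that a slash was learned. A local slash of constant strength is different, because Theorem 4.3(c) excludes it.

**What distinguishes trained slashes.** We do not claim that the long-range slashes of pretrained models are accidents of this kind. In the lists of Cheng et al., lag 2294 recurs in layers 1, 6, 24 and 26 of Qwen2.5. For the seven frequencies $10^{-3\ell/32}$, $0\le\ell\le6$, a shift of 2293 tokens is within $0.11$ of a whole number of turns. This suggests an alias of a trained slash at lag 1. Recurrence across layers may thus be a more informative test than robustness to random prompts.

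**Limitations.** The results concern one first-layer head, a large vocabulary and $N\le b$. Theorems 4.1 and 4.3 are asymptotic, and we report no experiments. We do not know whether Theorem 4.3 holds for polylogarithmic $d$.

## 7 Conclusion

A cone and RoPE suffice to create long-range slashes without training. Their number and strength follow the explicit law (3). They reach constant strength exactly when $\tau>1$ and the queries and keys are rank-one up to $O(1/\log N)$.

## Appendix A. Notation and the Reduced Model

**Notation.** Write $n=\log N$ and $M=d/(2\log b)\to\infty$. Then $\theta_\ell=e^{-\ell/M}$ and $\sigma d^{-1/2}=\tau M^{-1/2}$. Plane $\ell$ is *fast* if $\ell\le Mn$, and $\Pi$ is the projection onto the fast planes. Put
$$G_x(q,k)=M^{-1/2}\langle q,\Pi R_xk\rangle,$$
$$C(x)=\frac1M\sum_{\ell\le Mn}\cos\theta_\ell x,\qquad C_q(x)=\frac1{2M}\sum_{\ell\le Mn}|q_\ell|^2\cos\theta_\ell x,$$
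where $q_\ell$ is the component of $q$ in plane $\ell$. Given $q$, the field $G_x(q,\bar k)$ is Gaussian with covariance $2C_q(x-x')$.

An event holds *w.h.p.* if its probability tends to one. It holds *w.o.p.* (with overwhelming probability) if it fails with probability $O(N^{-A})$ for every $A$. A variable is *negligible* if, for every $\epsilon>0$, its absolute value is at most $\epsilon n$ w.o.p.

For independent centered variables $\zeta_\ell$ with subexponential norms $a_\ell$, Bernstein's inequality states that
$$\mathbb P\Big(\Big|\sum\zeta_\ell\Big|>h\Big)\le2\exp\Big(-c\min\Big\{\frac{h^2}{\sum a_\ell^2},\frac h{\max a_\ell}\Big\}\Big). \tag{4}$$
So if $\sum a_\ell^2=o(n)$ and $\max a_\ell=o(1)$, the maximum of $N^{O(1)}$ such sums is negligible. Call $q$ *regular* if $\max_{|x|\le N}|C_q(x)-C(x)|\le M^{-1/4}n$, the maximum being over integers. By (4), a standard Gaussian vector is regular w.o.p.

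**Reduced model.** The variables $\xi_x=\langle q,R_xk'_x\rangle/|q|$ are i.i.d. standard Gaussian and independent of $(\bar q,\bar k,q')$. With $\omega=\rho_K/v$, define
$$U_x=\sqrt\omega\,G_x(q,\bar k)+\sqrt{2(1-\omega)n}\,\xi_x,\qquad Y_x=G_x(\bar q,\bar k).$$
Both fields are stationary in $x\in\mathbb Z$. Writing $\mathbf h=(q',\xi)$, we have
$$U_x=rY_x+\langle\mathbf v_x,\mathbf h\rangle, \tag{5}$$
where the vectors $\mathbf v_x$ are $\mathcal F$-measurable and
$$\langle\mathbf v_x,\mathbf v_{x'}\rangle=2\omega(1-\rho_Q)C_{\bar k}(x-x')+2(1-\omega)n\mathbf 1_{x=x'}. \tag{6}$$
In particular, $|\mathbf v_x|^2=2(1-r^2)n(1+o_P(1))$, and this value does not depend on $x$.

**Lemma A.1.** *There is a random variable $B$ such that $\Xi=\max_{0\le x<N}|X_x-\beta U_x-B|$ is negligible. If $d\ge N^\varepsilon$, then $\Xi=O_P(1)$.*

*Proof.* Let $\Sigma_x=M^{-1/2}\langle q,(I_d-\Pi)R_x\bar k\rangle$ and $B=\tau\sqrt{\rho_K}\,\Sigma_0$. Since $d/M=2n/\alpha$,
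$$X_x-\beta U_x-B=\tau\sqrt{\rho_K}\,(\Sigma_x-\Sigma_0)+\tau\sqrt{1-\rho_K}\,M^{-1/2}(|q|-\sqrt d)\,\xi_x.$$
Plane $\ell>Mn$ contributes to $\Sigma_x-\Sigma_0$ a centered term of subexponential norm $O(M^{-1/2}\theta_\ell N)$. These norms are $O(M^{-1/2})$, and their squares sum to $O(1)$. The variable $|q|-\sqrt d$ has bounded subgaussian norm, so the last term has subexponential norm $O(M^{-1/2})$. Now (4) gives the first claim.

For the second claim, $\mathbb E(\partial_x\Sigma_x)^2=O(N^{-2})$. Hence
$$\mathbb E\max_x|\Sigma_x-\Sigma_0|\le\int_0^N\mathbb E|\partial_x\Sigma_x|\,dx=O(1).$$
The last term is $O_P(\sqrt{n/M})$ uniformly in $x$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Roadmap of the Proof

We first show that lags at which many frequencies realign are rare (Lemma B.1). It follows that raising the field near one lag does not raise the free energy (Lemma B.2). This lets us plant a peak at subpolynomial cost (Lemma B.3), and it yields a strong lower bound on the softmax denominator (Lemma B.4). The upper bound in the theorem is then a moment calculation. For the lower bound we plant a peak in the weights and tilt the prompt.

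### B.2 Auxiliary Lemmas

Let $T=\min(M,n)$, $p=\lceil M\sqrt{\log T}\rceil$ and $L=p/M$. Then $L\to\infty$ and $L=o(\log T)$. For $0\le j<\lfloor n/L\rfloor$, block $j$ consists of the planes $jp<\ell\le(j+1)p$. Fewer than $p$ fast planes are left over. Put
$$\phi(y)=\frac1p\sum_{\ell=1}^p\cos\theta_\ell y,\qquad\phi_j(x)=\phi(e^{-jL}x).$$
Thus $\phi_j(x)$ is the average of $\cos\theta_\ell x$ over block $j$, and $C(x)=L\sum_j\phi_j(x)+O(L)$.

**Lemma B.1 (Few resonances).** *Fix $\epsilon\in(0,1)$, and let $J(x)=\{j:\phi_j(x)>\epsilon\}$. Then*
$$\sum_{x\in\mathbb Z,\ |x|\le N}e^{L|J(x)|}\le N^{1+o(1)}.$$

*Proof.* For $\ell,\ell'\le p$ we have $|\theta_\ell-\theta_{\ell'}|\ge e^{-L}|\ell-\ell'|/M$. Bound $\phi^2$ by $|p^{-1}\sum e^{i\theta_\ell y}|^2$ and expand. On any interval of length $3T$, this gives
$$\int\phi^2\le\frac1p\Big(3T+2\sum_{h=1}^p\min\Big\{3T,\frac{2e^LM}h\Big\}\Big)=O(e^L\log T)=T^{o(1)}.$$
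Here we split the sum at $h=M/T$ and used $T\le M\le p$.

The function $\phi$ is 1-Lipschitz. So an interval of length $\epsilon$ centered at a point of $\{\phi>\epsilon\}$ contributes at least $\epsilon^3/4$ to the integral. Therefore, inside any interval of length $T$, the set $\{\phi>\epsilon\}$ is covered by $H=T^{o(1)}$ unit intervals.

After rescaling, this says the following. Inside any interval of length at least $Te^{jL}$, the set $\{\phi_j>\epsilon\}$ is covered by intervals of length $e^{jL}$ whose total length is at most a fraction $2H/T$ of the original.

Fix a set $J$ of blocks, and let $g=\lceil(\log T)/L\rceil$. Choose $j_1>\dots>j_m$ in $J$ with gaps at least $g$ and with $m\ge|J|/g$. Start from $[-NT,NT]$ and apply the covering for $j_1,\dots,j_m$ in turn. Each step is allowed, since $e^{j_1L}\le N$ and $e^{j_iL}\ge Te^{j_{i+1}L}$. The final intervals have length at least one. Hence, uniformly in $J$,
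$$\#\{|x|\le N:J(x)=J\}\le4NT(2H/T)^m\le N^{1+o(1)}e^{-L|J|}.$$
The last step uses $g^{-1}\log(T/2H)=(1-o(1))L$ and $L|J|\le n$. There are at most $2^{n/L}=N^{o(1)}$ sets $J$, and summing over them finishes the proof. ∎

**Lemma B.2 (Shifted partition function).** *Fix $t\in(0,1]$ and $y\ge0$ with $2ty\le1+t^2\omega$. Uniformly in $0\le\Delta<N$,*
$$\sum_{0\le x<N}\exp\big(t[U_x+2yC(x-\Delta)]\big)\le N^{1+t^2+o_P(1)}.$$

*Proof.* By stationarity we may take $\Delta=0$ and sum over $|x|\le N$. Let $G^j$ be the contribution of block $j$ to $G_0(q,\bar k)$, and put
$$U'_x=U_x-\sqrt\omega\sum_j\phi_j(x)G^j.$$
Then $\max_x|U_x-U'_x|\le\sum_j|G^j|$, whose mean is at most $(n/L)\sqrt{2L}=o(n)$. So it suffices to treat $U'$.

For independent standard Gaussian vectors $g,g'$ in $\mathbb R^2=\mathbb C$ and a complex number $|\zeta|<1$, we have $\mathbb Ee^{\langle g,\zeta g'\rangle}=(1-|\zeta|^2)^{-1}$. The sum of $|e^{-i\theta_\ell x}-\phi_j(x)|^2$ over block $j$ is $p(1-\phi_j(x)^2)$. Multiplying over the planes gives
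$$\log\mathbb Ee^{t[U'_x+2yC(x)]}=t^2n+L\sum_j\big(2ty\,\phi_j(x)-t^2\omega\,\phi_j(x)^2\big)+O(L+n/M).$$

A summand with $\phi_j\le\epsilon$ is at most $2\epsilon$. A summand with $\phi_j\in[0,1]$ is at most
$$(1+t^2\omega)\phi_j-t^2\omega\phi_j^2=1-(1-\phi_j)(1-t^2\omega\phi_j)\le1.$$
So the expectation is at most $N^{t^2+2\epsilon+o(1)}e^{L|J(x)|}$. Apply Lemma B.1 and Markov's inequality, and let $\epsilon\downarrow0$. ∎

In the next two lemmas, $I\subset[0,N)$ is an integer interval with $|I|\ge N/12$, and $Z(t)=\sum_{x\in I}e^{tU_x}$. Given $q$, write $U_x=\langle\mathbf w_x,\mathbf g\rangle$, where $\mathbf g=(\bar k,\xi)$. Then
$$\langle\mathbf w_x,\mathbf w_{x'}\rangle=2\omega C_q(x-x')+2(1-\omega)n\mathbf 1_{x=x'}.$$
The *planted law* $\widehat{\mathbb P}_t$ is obtained by drawing $\Delta$ uniformly from $I$ and adding $t\mathbf w_\Delta$ to $\mathbf g$.

**Lemma B.3 (Planting).** *Fix $t\in(0,1]$. Under $\widehat{\mathbb P}_t$ we have $Z(t)=N^{1+t^2+o_P(1)}$. An event determined by $(q,\mathbf g)$ that holds w.h.p. under $\widehat{\mathbb P}_t$ has probability at least $N^{-o(1)}$ under $\mathbb P$.*

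*Proof.* The planted law of $(q,\mathbf g)$ has density
$$W=|I|^{-1}e^{-t^2|\mathbf w_0|^2/2}Z(t),$$
and $|\mathbf w_0|^2=2n+o_P(n)$.

Planting adds $t\langle\mathbf w_x,\mathbf w_\Delta\rangle$ to $U_x$. Since $q$ is regular w.o.p., Lemma B.2 with $y=t\omega$ bounds the terms $x\ne\Delta$ of $Z(t)$ by $N^{1+t^2+o_P(1)}$ in total. The term $x=\Delta$ is $N^{2t^2+o_P(1)}$, and $2t^2\le1+t^2$. Hence $\widehat{\mathbb P}_t(W>N^\epsilon)\to0$ for every $\epsilon>0$.

Since $W$ is a density, also $\widehat{\mathbb P}_t(W<N^{-\epsilon})\le N^{-\epsilon}$. This proves the first claim. The second follows from
$$\widehat{\mathbb P}_t(E)\le\widehat{\mathbb P}_t(W>N^\epsilon)+N^\epsilon\,\mathbb P(E).\qquad∎$$

**Lemma B.4 (Lower tail).** *For every $\epsilon>0$, we have $Z(\beta)\ge N^{2\beta z_0-\epsilon}$ w.o.p.*

*Proof.* For regular $q$, let $\psi_q(t)=n^{-1}\mathbb E[\log Z(t)\mid q]$. All estimates below are uniform over regular $q$.

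*Step 1: the free energy.* Fix $t\in(0,1]$. We use three standard facts.

- Jensen's inequality gives $\psi_q(t)\le1+t^2+o(1)$.
- By Gaussian interpolation, changing every covariance by at most $h$ changes $\mathbb E\log Z(t)$ by at most $t^2h$. So $\psi_q(t)$ varies by $o(1)$ over regular $q$.
- The function $\log Z(t)$ is $O(\sqrt n)$-Lipschitz in $\mathbf g$. So it deviates from $n\psi_q(t)$ by $\epsilon n$ with conditional probability at most $2N^{-c\epsilon^2}$.

By Lemma B.3, the event $\log Z(t)\ge(1+t^2-\epsilon)n$ has probability at least $N^{-o(1)}$. The same is then true conditionally on some regular $q$. The three facts now force $\psi_q(t)\to1+t^2$.

*Step 2: a good set.* Let $\nu$ be the probability measure on $I$ proportional to $e^{t_0U_x}$. Let $H(\nu)$ be its entropy, and put $\bar{\mathbf w}=\sum\nu(x)\mathbf w_x$ and $\bar U=\sum\nu(x)U_x$.

Convexity and Step 1 give $\psi_q'(t_0)\ge2t_0-o(1)$. Gaussian integration by parts gives
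$$n\psi'_q(t_0)=t_0\big(|\mathbf w_0|^2-\mathbb E[\,|\bar{\mathbf w}|^2\mid q]\big).$$
Therefore $\mathbb E[\,|\bar{\mathbf w}|^2\mid q]=o(n)$.

Next, $\bar U$ is the derivative of the convex function $\log Z$ at $t_0$. By Step 1, $\bar U\ge(2t_0-o_P(1))n$. It follows that
$$H(\nu)+\beta\bar U=\log Z(t_0)+(\beta-t_0)\bar U\ge(2\beta z_0-o_P(1))n,$$
as one checks separately for $t_0=\beta$ and $t_0=1$.

Fix $\eta>0$, and call $\mathbf g$ *good* if $|\bar{\mathbf w}|^2\le\eta n$ and $H(\nu)+\beta\bar U\ge(2\beta z_0-\epsilon/2)n$. For large $N$, the good set has conditional probability at least $1/2$.

*Step 3: isoperimetry.* Fix $A$. By Gaussian isoperimetry, with conditional probability at least $1-N^{-A}$, the vector $\mathbf g$ lies within $\sqrt{2An}$ of a good point. Use the measure $\nu$ of that point in the Gibbs variational inequality:
$$\log Z(\beta)\ge H(\nu)+\beta\langle\bar{\mathbf w},\mathbf g\rangle\ge\big(2\beta z_0-\epsilon/2-\beta\sqrt{2A\eta}\big)n.$$
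Choose $\eta$ so that $\beta\sqrt{2A\eta}\le\epsilon/2$. ∎

### B.3 Upper Bound

Fix $\epsilon>0$, and let $u$ attain the maximum in (3). Every row that contributes to a long-range score contains the lags $I=\{0,\dots,\lceil N/12\rceil\}$. The event
$$\Omega=\{\Xi\le\epsilon n,\ Z(\beta)\ge N^{2\beta z_0-\epsilon}\}$$
holds w.o.p. So for every $A$, w.h.p. $\mathbb P(\Omega^c\mid\mathcal F)\le N^{-A}$.

On $\Omega$, the weight of $\Delta\in\mathcal L$ in any row is at most
$$\min\{1,N^{3\epsilon}e^{\beta(U_\Delta-2z_0n)}\}\le N^{3\epsilon}e^{u(U_\Delta-2z_0n)},$$
because $0\le u\le\beta$. By (5) and (6), w.h.p. the following holds for all $\Delta\in\mathcal L$:
$$s_\Delta\le N^{-A}+N^{4\epsilon-2uz_0+u^2(1-r^2)}e^{urY_\Delta}.$$

For fixed $t$ we have $\mathbb Ee^{tY_\Delta}=N^{t^2+o(1)}$. Thus $\mathbb P(Y_\Delta>2(a+\epsilon)n)\le N^{-(a+\epsilon)^2+o(1)}$. By Markov's inequality, w.h.p. fewer than $j$ lags exceed this level. Every other long-range lag has
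$$s_\Delta\le N^{-A}+N^{-\mathcal E(a)+(4+2\beta)\epsilon}.$$
Taking $A$ large and $\epsilon$ small proves the upper bound.

### B.4 Lower Bound

Let $\varrho=2\sqrt{Mn}$, and define
$$\tilde s_\Delta=\mathbb E\Big[\mathbf 1\{|\Pi q'|\le\varrho\}\,\frac{e^{\beta U_\Delta}}{\sum_{0\le x<N}e^{\beta U_x}}\,\Big|\,\mathcal F\Big].$$
By Lemma A.1, for all $\epsilon,A>0$, w.h.p. $s_\Delta\ge N^{-2\epsilon}(\tilde s_\Delta-N^{-A})$ for every $\Delta$. So it suffices to bound the order statistic $\tilde s_{(j)}$ from below.

Fix $a'\in(0,a)$. Lemma B.3 applies to the field $Y$, which is the case $\omega=1$ with $\bar q$ in place of $q$. Take $t=a'$ and $I=\mathcal L$, and call the planted law $\widehat{\mathbb P}$. Under it,
$$\bar k=\bar k^0+a'M^{-1/2}\Pi R_{-\Delta}\bar q,$$
where $\Delta$ is uniform on $\mathcal L$ and $(\bar q,\bar k^0)$ is an independent standard Gaussian vector.

*Step 1: the planted lag has a high score.* Put
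$$u=\min\Big\{\beta,\frac{z_0-ra'}{1-r^2}\Big\},\qquad z=ra'+u(1-r^2),$$
with $u=\beta$ if $r=1$. This $u$ attains the maximum defining $\mathcal E(a')$. We have $z\le z_0$, and either $u=\beta$ or $z=z_0$. Therefore
$$\mathcal E(a')=u^2(1-r^2)+2\beta(z_0-z). \tag{7}$$
Since $z_0\ge1\ge a'$, we also have $u\ge\min\{\beta,1/2\}\ge t_0/2$.

In the integral defining $\tilde s_\Delta$, substitute $\mathbf h=\mathbf h^0+u\mathbf v_\Delta$, with $\mathbf h^0$ standard Gaussian. This introduces the factor
$$\exp\big(-u\langle\mathbf v_\Delta,\mathbf h^0\rangle-u^2|\mathbf v_\Delta|^2/2\big)=N^{-u^2(1-r^2)+o_P(1)}. \tag{8}$$
The shift has norm $O_P(\sqrt n)$, so the indicator still equals one w.h.p.

Let $q^0$ and $U^0$ be the query and the field built from $(\bar q,\bar k^0,\mathbf h^0)$. After both shifts, the field is exactly
$$U_x=U^0_x+a'\sqrt\omega\,M^{-1}\langle q^0,\Pi R_{x-\Delta}\bar q\rangle+u\langle\mathbf v_x,\mathbf v_\Delta\rangle.$$
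The random parts of the last two terms are sums over the fast planes of independent variables of subexponential norm $O(1/M)$. By (4) and (6), up to an error that is negligible uniformly in $x$,
$$U_x=U^0_x+2yC(x-\Delta)+2u(1-\omega)n\mathbf 1_{x=\Delta},$$
where $y=ra'+u\omega(1-\rho_Q)=z-u(1-\omega)$. In particular, $U_\Delta=2zn+o_P(n)$.

From $2t_0z\le2t_0z_0=1+t_0^2$ and $2u\ge t_0$ we obtain $2t_0y\le1+t_0^2\omega$. So Lemma B.2 applies to the terms $x\ne\Delta$. Adding the term $x=\Delta$ gives $\sum_xe^{t_0U_x}\le N^{1+t_0^2+o_P(1)}$. Hence
$$\sum_xe^{\beta U_x}\le\Big(\sum_xe^{t_0U_x}\Big)^{\beta/t_0}\le N^{2\beta z_0+o_P(1)}.$$

By (7) and (8), the shifted integrand is at least $N^{-\mathcal E(a')-o_P(1)}$. By Markov's inequality, w.h.p. over $(\Delta,\bar q,\bar k)$ it exceeds $2N^{-\mathcal E(a')-\epsilon}$ with conditional probability at least $1/2$. Thus $\tilde s_\Delta\ge N^{-\mathcal E(a')-\epsilon}$ w.h.p. under $\widehat{\mathbb P}$.

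*Step 2: many lags have a high score.* Under $\widehat{\mathbb P}$, the conditional law of $\Delta$ given $\mathcal F$ is $\mu(x)\propto e^{a'Y_x}$. We have $Y_\Delta=2a'n+o_P(n)$, so Lemma B.3 gives $\mu(\Delta)=N^{a'^2-1+o_P(1)}$. Since $a'<a$, w.h.p. $\mu(\Delta)\le1/(2j)$.

It follows that w.h.p. $\Delta$ belongs to the $\mathcal F$-measurable set
$$\mathcal G=\{x\in\mathcal L:\ \tilde s_x\ge N^{-\mathcal E(a')-\epsilon},\ \mu(x)\le1/(2j)\}.$$
Hence w.h.p. $\mu(\mathcal G)\ge1/2$, and so $|\mathcal G|\ge j$. By Lemma B.3,
$$\mathbb P\big(\tilde s_{(j)}\ge N^{-\mathcal E(a')-\epsilon}\big)\ge N^{-o(1)}. \tag{9}$$

*Step 3: concentration.* The pair $(\bar q,\bar k)$ lies w.o.p. in the convex set $\{|\Pi\bar q|\le\varrho,\ |\Pi\bar k|\le\varrho\}$. On this set, every $U_x$ is $O(\sqrt n)$-Lipschitz in $(\bar q,\bar k)$, uniformly over $\xi$ and over $q'$ with $|\Pi q'|\le\varrho$. The same then holds for every $\log\tilde s_x$, and hence for $\log\tilde s_{(j)}$.

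Extend this function to the whole space with the same Lipschitz constant. The extension deviates from its median by $\epsilon n$ with probability at most $2N^{-c\epsilon^2}$. By (9), the median is at least $-(\mathcal E(a')+2\epsilon)n$ for large $N$. So w.h.p. $\tilde s_{(j)}\ge N^{-\mathcal E(a')-3\epsilon}$. Letting $\epsilon\downarrow0$ and $a'\uparrow a$ completes the proof of Theorem 4.1. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Cited Results

Let $m_N=2n-\frac32\log n$. Let $I$ be an integer interval with $\eta N\le|I|\le N$, for a fixed $\eta>0$. A centered Gaussian field $\varphi$ on $I$ is *log-correlated* if, uniformly in $x$ and $x'$,
$$\operatorname{Cov}(\varphi_x,\varphi_{x'})=2(n-\log_+|x-x'|)+O(1).$$

**(F1)** (Ding, Roy and Zeitouni, 2017, Theorem 1.2 and Proposition 1.1, rescaled.) A log-correlated field satisfies $\max_I\varphi=m_N+O_P(1)$. For fixed $h$ and any $E\subset I$, it also satisfies $\mathbb P(\max_E\varphi\ge m_N-h)=O(\sqrt{|E|/N})$.

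**(F2)** (Due to Webb and Madaule; see Barral, Rhodes and Vargas, 2012, Theorem 1.) Let $B_x$ be the leaf values of a binary branching random walk with $g$ generations and i.i.d. $\mathcal N(0,2\log2)$ increments. For $\tau>1$, the variable $g^{3\tau/2}\sum_xe^{\tau(B_x-2g\log2)}$ converges in law.

**(F3)** (Kahane, 1985.) For a centered Gaussian vector $B$ and $\lambda>0$, the quantity $\mathbb E\exp(-\lambda\sum_xe^{B_x-\operatorname{Var}B_x/2})$ does not decrease when the covariance increases entrywise.

**(F4)** (Kusmin–Landau and van der Corput; see Titchmarsh, 1986, Chapters IV–V.) Consider $\sum e^{2\pi if(\ell)}$ over an interval of length at most $M$, where $M\ge1$.

- If $f'$ is monotone and $\lambda\le|f'|\le1/2$, the sum is $O(1/\lambda)$.
- If $k\ge2$ and $\lambda\le|f^{(k)}|\le e\lambda$, then with $K=2^{k-1}$ the sum is $O(M\lambda^{1/(2K-2)}+M^{1-2/K}\lambda^{-1/(2K-2)})$.

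### C.2 Auxiliary Lemmas

**Lemma C.1.** *Let $d\ge N^\varepsilon$, and let $q$ be standard Gaussian. Then w.o.p. $C_q(x)=n-\log_+|x|+O(1)$ for all integers $|x|\le N$, with a deterministic implied constant.*

*Proof.* For large $N$ we have $M\ge N^{\varepsilon/2}$. By (4), w.o.p. $|C_q-C|\le1$ at all these integers. So it suffices to treat $C(x)$ for $1\le x\le N$.

The planes with $\theta_\ell x\le1$ contribute $n-\log x+O(1)$, because $1-\cos y\le y^2$.

Group the other planes according to $\theta_\ell x\in(y,ey]$, where $y=1,e,e^2,\dots$. Each group is an interval of length at most $M$. On it, the function $f(\ell)=xe^{-\ell/M}/2\pi$ satisfies $\lambda_k\le|f^{(k)}|\le e\lambda_k$, with $\lambda_k=y/(2\pi M^k)$.

If $y\le M$, the first bound in (F4) gives $O(M/y)$. These groups contribute $O(1)$ to $C(x)$ in total.

If $M<y\le N$, choose $k\ge2$ with $M^{-3/2}<y/M^k\le M^{-1/2}$. Then $k=O(1/\varepsilon)$. Since $2/K>3/(4K-4)$, the second bound gives $O(M^{1-c})$ with $c=c(\varepsilon)>0$. These groups contribute $O(nM^{-c})=o(1)$. ∎

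Thus $Y$ is log-correlated given $\bar q$, and $G(q,\bar k)$ is log-correlated given $q$, outside events of vanishing probability. We apply (F1) and (F3) conditionally in this sense.

**Lemma C.2.** *Let $\varphi$ be stationary and log-correlated, and let $\xi$ be independent standard white noise. If $0\le A_1\le1$ and $A_2^2=O(n)$, then*
$$\max_I(A_1\varphi_x+A_2\xi_x)\ge\big(A_1^2+A_2^2/2n\big)^{1/2}m_N-O_P(1).$$

*Proof.* Take an independent copy $\varphi'$ of $\varphi$ and an independent standard Gaussian $g$. For a large constant $h$, the field $\varphi'+hg$ has nonnegative covariances and constant variance $\varsigma^2=2n+O(1)$.

Condition on $\varphi$. By Slepian's inequality, replacing $\xi$ by $(\varphi'+hg)/\varsigma$ makes the maximum stochastically smaller. The new field is $(A_1^2+A_2^2/\varsigma^2)^{1/2}$ times a copy of $\varphi$, plus $O(1)g$. Now apply (F1). Replacing $\varsigma^2$ by $2n$ changes the result by $O(1)$. ∎

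### C.3 Proof of the Theorem

We have $\tau\le\beta\le\tau/\sqrt\alpha$ and $\delta/2\le1-r^2\le\delta/\alpha$. If $\delta n$ is bounded, then $(1-\omega)n$ and $(1-r)n$ are bounded too. In that case $U$ is itself log-correlated given $q$.

**Part (a).** Take $g=\lceil\log_2N\rceil$ in (F2), and label the leaves from left to right. The common ancestor of distinct leaves $x,x'$ has height at least $\log_2|x-x'|$. So, for a constant $h$,
$$\operatorname{Cov}(B_x,B_{x'})\le\operatorname{Cov}(U_x,U_{x'}\mid q)+h^2\qquad(0\le x,x'<N).$$
The variances of the two fields differ by $O(1)$.

By (F2), the sum $\sum_xe^{\tau(B_x-m_N)}$ is tight. Apply (F3) to $\tau B$ and $\tau(U+hg')$, where $g'$ is an independent standard Gaussian. Letting the Laplace parameter tend to zero shows that $\sum_xe^{\tau(U_x-m_N)}=O_P(1)$. Since $\beta\ge\tau$, we also have $\sum_xe^{\beta(U_x-m_N)}=O_P(1)$.

Let $\Delta$ maximize $Y$ over $\mathcal L$. It is $\mathcal F$-measurable. By (F1) and (5),
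$$U_\Delta=rY_\Delta+O_P(1)=m_N+O_P(1).$$
By Lemma A.1, the weight $w=e^{X_\Delta}/\sum_{x<N}e^{X_x}$ therefore satisfies $1/w=O_P(1)$.

Finally, $s_\Delta\ge\mathbb E[w\mid\mathcal F]$. If $s_\Delta<\kappa$, then $\mathbb P(w<2\kappa\mid\mathcal F)>1/2$. Hence $\mathbb P(s_\Delta<\kappa)\le2\,\mathbb P(w<2\kappa)$, which is at most $\eta$ for small $\kappa$.

**Parts (b) and (c).** Fix $\eta\in(0,1/2)$, and let $I=[0,\eta N)\cap\mathbb Z$. The rows $i<\eta N$ make up at most a fraction $2\eta$ of the rows in (2). So
$$s_\Delta\le2\eta+\mathbb E\big[\min\{1,w_\Delta\}\mid\mathcal F\big],\qquad w_\Delta=\frac{e^{2\Xi+\beta U_\Delta}}{\sum_{x\in I}e^{\beta U_x}}. \tag{10}$$
It suffices to show that the conditional expectation tends to zero in probability, uniformly over the relevant lags. By passing to subsequences, we may assume that $\delta n$ either tends to infinity or is bounded.

*Case 1: $\delta n\to\infty$.* Then $D=(1-r)n\to\infty$. By (F1) and (6), w.h.p. every $\Delta$ satisfies $rY_\Delta\le m_N-7D/8$ and $|\mathbf v_\Delta|^2\le5D$. Chebyshev's inequality then gives, uniformly in $\Delta$,
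$$\mathbb P(U_\Delta>m_N-D/2\mid\mathcal F)=O(1/D).$$
By Lemmas C.2 and A.1, w.h.p. $\max_IU\ge m_N-D/4$ and $\Xi\le\tau D/16$. This event does not depend on $\Delta$. On it, $U_\Delta\le m_N-D/2$ implies $w_\Delta\le e^{-\tau D/8}$. This proves both (b) and (c) in this case.

*Case 2: $\delta n$ is bounded, and $\Delta\le D_N=o(N)$.* By (F1), $\max_{x\le D_N}U_x-\max_IU\to-\infty$ in probability. Hence $\max_{\Delta\le D_N}w_\Delta\to0$ in probability, which completes (c).

*Case 3: $\delta n$ is bounded, and $\tau\le1$.* Here $\beta\le1+O(1/n)$ and $\max_x|U_x|=O_P(n)$. Let $U^*=\max_{x<N}U_x=m_N+O_P(1)$. Then
$$\max_\Delta w_\Delta=\frac{e^{2\Xi}}{\sum_Ie^{-\beta(U^*-U_x)}}\le\frac{O_P(1)}{\sum_Ie^{U_x-m_N}}.$$
It remains to show that the last denominator diverges.

Let $\lambda=n^{1/4}$, let $\xi'$ be fresh white noise, and put $h=m_N+\lambda^2/2-\frac12\log\lambda$. By Lemma C.2,
$$\max_I(U_x+\lambda\xi'_x)\ge\sqrt{1+\lambda^2/2n}\;m_N-O_P(1)=m_N+\lambda^2/2-O_P(1).$$
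So this maximum exceeds $h$ w.h.p.

W.h.p. we also have $h-U_x\ge\lambda^2/4$ for all $x$. For $y\ge\lambda^2/4$, the Gaussian tail bound gives
$$\mathbb P(\lambda\xi'_x>y)\le\frac\lambda ye^{-y^2/2\lambda^2}\le\frac4\lambda e^{\lambda^2/2-y}.$$
Therefore, w.h.p.,
$$\frac12\le\mathbb P\big(\max_I(U_x+\lambda\xi'_x)>h\mid U\big)\le\frac4{\sqrt\lambda}\sum_Ie^{U_x-m_N}.$$
The denominator is thus at least $\sqrt\lambda/8$ w.h.p. This completes (b). ∎

## Appendix D. Proof of Theorem 5.1

Write $r=r_Q$. Let $F_\Delta(q)\in[0,1]$ be the score of lag $\Delta$ for a fixed query $q$, averaged over rows and keys. Then
$$s_\Delta=\mathbb E_{q'}F_\Delta\big(r\bar q+\sqrt{1-r^2}\,q'\big).$$

The law of $q$ is rotation invariant and the keys are i.i.d., so the sequence $(X_x)_{x\in\mathbb Z}$ is stationary. For $0\le y\le h$, stationarity gives
$$\mathbb E\frac{e^{X_0}}{\sum_{|x|\le h}e^{X_x}}\le\mathbb E\frac{e^{X_y}}{\sum_{0\le x\le h}e^{X_x}}.$$
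Summing over $y$ shows that the left side is at most $1/(h+1)$.

Row $i$ contains all lags within $h=\min\{\Delta,i-1-\Delta\}$ of $\Delta$. Averaging over rows, for $\Delta\in\mathcal L$ we get
$$\mathbb EF_\Delta\le\frac1{\Delta+1}+\frac{1+\log N}{N-\Delta}\le\frac{18+6\log N}N=:p_0.$$

Nelson's hypercontractive inequality states that Gaussian averaging with correlation $r$ is a contraction from $L^{p_1}$ to $L^{p_2}$ whenever $1<p_1\le p_2$ and $r^2\le(p_1-1)/(p_2-1)$. Take $p_1=1+r$ and $p_2=1+1/r$. Since $0\le F_\Delta\le1$,
$$\|s_\Delta\|_{p_2}\le\|F_\Delta\|_{p_1}\le p_0^{1/(1+r)}.$$
Hence
$$\mathbb E\max_{\Delta\in\mathcal L}s_\Delta\le\Big(\sum_{\Delta\in\mathcal L}\mathbb Es_\Delta^{p_2}\Big)^{1/p_2}\le N^{r/(1+r)}p_0^{1/(1+r)}\le(18+6\log N)\,N^{-(1-r)/(1+r)}.\qquad∎$$
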